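\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{cond}{Condition}[section]

\newcommand{\bI}{{\bf I}}
\newcommand{\bX}{{\bf X}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bone}{{\bf 1}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bdelta}{{\boldsymbol\delta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
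\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}{\xrightarrow{i.p}}

\begin{document}

\title{An Elementary Proof of the Misclassification Rate\\
of Generalized QDA under Moderate Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized quadratic discriminant analysis (QDA) of Yang and Cheng is a
classification rule for data whose dimension is proportional to the sample
sizes. They found its limiting misclassification rate under a finite fourth
moment, using central limit theorems for linear spectral statistics. We give a
short proof of their theorem in full that uses no result from random matrix
theory. The discriminant is reduced to one quadratic form in which the
population parameters do not appear, and this form is analyzed by orthogonal
projections of the rows of the data matrices. Only two classical martingale
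inequalities are quoted. The proof also shows that the limit does not depend on
the fourth moment, and that neither identical distribution of the components nor
the six covariance limits of the original statement are needed.
\end{abstract}

\section{Introduction}\label{sec:intr}

Consider two populations on $\mathbb R^p$, class 1 and class 2, with means
$\bmu_1,\bmu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. A new observation
$\bz$ is to be assigned to one of them, given training samples
$\bx_1,\dots,\bx_{n_1}$ and $\by_1,\dots,\by_{n_2}$. We work under moderate
dimension, $p/n_i\to c_i\in(0,1)$. For dimension proportional to the sample
sizes, the error of linear discriminant analysis was studied in \cite{WJ}, and
that of ridge-regularized QDA for Gaussian data in \cite{EKCAA}. Yang and Cheng
\cite{YC} treated QDA with neither regularization nor normality, and their
theorem is the subject of this paper.

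If the parameters were known, one would use the ``optimal QDA,'' which chooses
class 1 when
\[
\T^O=(\bz-\bmu_1)^T\Sigma_1^{-1}(\bz-\bmu_1)-(\bz-\bmu_2)^T\Sigma_2^{-1}(\bz-\bmu_2)
+\log|\Sigma_1\Sigma_2^{-1}|
\]
is negative. (For a matrix, $|\cdot|$ is the determinant.) Let $\bar\bx,\bar\by$
be the sample means and $S_1,S_2$ the sample covariance matrices, with divisors
$n_i-1$. Put $D_1(\bz)=(\bz-\bar\bx)^TS_1^{-1}(\bz-\bar\bx)$ and
$D_2(\bz)=(\bz-\bar\by)^TS_2^{-1}(\bz-\bar\by)$. The ``generalized QDA'' of
\cite{YC} chooses class 1 exactly when
\begin{equation}\label{rule}
\T^G=\Big[\Big(1-\frac p{n_1}\Big)D_1(\bz)+\log|S_1|-p\,l\Big(\frac p{n_1}\Big)\Big]
-\Big[\Big(1-\frac p{n_2}\Big)D_2(\bz)+\log|S_2|-p\,l\Big(\frac p{n_2}\Big)\Big]
\end{equation}
is negative, where $l(y)=\frac{y-1}{y}\log(1-y)-1$. If $S_1$ or $S_2$ is
singular, the decision may be arbitrary. Write $\pr^G_{i|j}$ for the probability,
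given the training samples, that an observation from class $j$ is assigned to
class $i$, and let $R^G=\frac12[\pr^G_{2|1}+\pr^G_{1|2}]$. The quantities
$\pr^O_{i|j}$ and $R^O$ refer in the same way to the optimal QDA.

The main theorem of \cite{YC} (Theorem 3.1 there, Theorem \ref{main} here) gives
the limit of $R^G$. The original proof is the only one we know of. It computes
the limiting variance of $\T^G$ for an arbitrary pair $\Sigma_1,\Sigma_2$. This
takes the central limit theorems for linear spectral statistics of \cite{BS,Pan},
bounds on the smallest sample eigenvalue, the Stieltjes transform equation for a
general population, and a limit theorem for quadratic forms from \cite{BY}. It
also takes a five-step study of diagonal entries by regularization, truncation
and resolvent expansion. The recent resolvent estimates of \cite{SD} need only
four moments too, but they exclude the spectral parameter zero, at which
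\eqref{rule} is evaluated.

Two observations remove all of these tools. First, the variance matters only
when the populations are close, since otherwise the mean of $\T^G$ dominates.
The random part of $\T^G$ may therefore always be computed as if the two
populations had mean zero and identity covariance. Second, for such data the
\emph{rows} of the data matrix are independent. Gram--Schmidt orthogonalization
of the rows controls the log-determinant and all bilinear forms of the inverse
sample covariance matrix, and the variance comes from a calculation with four
rows at a time. Centering at the sample mean only adds the vector of ones to the
subspaces that are projected out.

Several of the devices we use are known. The treatment of the determinant is
Girko's method of perpendiculars; see \cite{BPZ} and the references there. The
closest work in technique is that of D\"ornemann and Dette \cite{DD}, who obtain
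the fluctuations of diagonal entries of the sample precision matrix by projecting
one or two rows away from the others. The recursion \eqref{rec} is the row-by-row
update of a minimum-norm solution, as in \cite{Gr}. The decoupling in Step 5 of
Appendix \ref{pf1} is a low-order case of fluctuation averaging \cite{EKYY}, and
Lemma \ref{clt} is a variant of the limit theorems in \cite{dJ,BGK}. The scale of
separation at which the error of QDA is nontrivial appears already in
\cite{EKCAA} and in \cite[Corollary 3.1]{YC}.

Section \ref{sec:meth} turns the two observations into two propositions, and
Section \ref{sec:rate} gives the misclassification rate. Appendix \ref{profs}
contains the proofs, whose only outside inputs are the martingale inequalities
\eqref{burk} and \eqref{HB}.

\section{Methodology -- Reduce to Standardized Data}\label{sec:meth}

The assumptions are those of \cite{YC}, with the first one slightly relaxed.

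\begin{cond}\label{cond1} [Population]
We have $\bx_i=\Sigma_1^{1/2}\bx_i^0+\bmu_1$, $\by_i=\Sigma_2^{1/2}\by_i^0+\bmu_2$,
and $\bz=\Sigma_j^{1/2}\bz^0+\bmu_j$ if $\bz$ is from class $j$. All components of
the $\bx_i^0$, the $\by_i^0$ and $\bz^0$ are independent, with mean $0$, variance
$1$ and fourth moment at most $m_4<\infty$. The eigenvalues of $\Sigma_1$ and
$\Sigma_2$ lie in a fixed interval $[\kappa^{-1},\kappa]$.
\end{cond}

\begin{cond}\label{cond2} [Dimensionality]
As $p\to\infty$, $p/n_i\to c_i\in(0,1)$ for $i=1,2$.
\end{cond}

\begin{cond}\label{cond3} [Covariance Matrix]
For $V=\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}$, the averages $\frac1p\tr V$,
$\frac1p\sum_iV_{ii}^2$ and $\frac1p\tr V^2$ have limits $M_1$, $M_2$ and $M_5$.
With $\Sigma_1$ and $\Sigma_2$ exchanged, they have limits $M_3$, $M_4$ and $M_6$.
\end{cond}

In \cite{YC} the components are i.i.d.\ and $m_4$ is their fourth moment. We need
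Condition \ref{cond3} only to write the limit in its original form.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the
Frobenius norm, and $\|Y\|_q=(\E|Y|^q)^{1/q}$. We take $p$ large, and $C$ denotes
constants depending only on $m_4$, $\kappa$ and the limiting ratios. Events of
vanishing probability are ignored in $O_p$ and $o_p$ statements.

\subsection{One standardized sample}

The first proposition describes the error of the rescaled inverse sample
covariance matrix when the population covariance is the identity.

\begin{prop}\label{one}
Let $S^0$ be the sample covariance matrix of $\bx_1^0,\dots,\bx_n^0$, which are as
in Condition \ref{cond1}, and let $p/n\to c\in(0,1)$. There is an event $\Omega$,
determined by the sample, on which $S^0$ is invertible and for which
$\pr(\Omega)\to1$ and the following hold. Set
\[
W=\frac{n-p}{n-1}(S^0)^{-1}-\bI_p\ \text{ on }\Omega,\qquad W=0\ \text{ off }\Omega.
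\]
\begin{itemize}
\item[(i)] $\log|S^0|=p\,l(p/n)+O_p(1)$.
\item[(ii)] $\E|\bu^TW\bv|\le Cp^{-1/2}\|\bu\|\|\bv\|$ for all nonrandom $\bu,\bv$.
\item[(iii)] $W=L+L^T+N$, where $L$ and $N$ are functions of the sample, $L$ is
strictly lower triangular, and
\[
\frac2p\|L\|_F^2\ip\frac c{1-c},\qquad \|L\|+\|N\|_F+|\tr N|=o_p(\sqrt p).
\]
\end{itemize}
\end{prop}

We attach the subscripts $1$ and $2$ to these objects for the samples
$\{\bx_i^0\}$ and $\{\by_i^0\}$.

\subsection{Removing the population parameters}

Let $\Gamma=\Sigma_2^{-1/2}\Sigma_1^{1/2}$ and
$\bdelta=\Sigma_2^{-1/2}(\bmu_1-\bmu_2)$. We measure the separation of the classes by
\[
K=\tr(\Sigma_1\Sigma_2^{-1}-\bI_p)-\log|\Sigma_1\Sigma_2^{-1}|+\|\bdelta\|^2 ,
\]
and write $\widetilde K$ for the same quantity with the classes exchanged. In the
notation of \cite{YC}, $K/\sqrt p=-T_2-T_3$.

\begin{prop}\label{red}
Assume Conditions \ref{cond1} and \ref{cond2}, and let $\bz$ be from class 1. Then
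\begin{itemize}
\item[(i)] $\|\Gamma^T\Gamma-\bI_p\|_F^2+\|\Gamma-\bI_p\|_F^2+\|\bdelta\|^2\le CK$;
\item[(ii)] $\T^O$ has mean $-K$ and variance at most $CK$;
\item[(iii)] $\T^G=(\bz^0)^T(W_1-W_2)\bz^0-K+o_p(\sqrt p+K)$.
\end{itemize}
\end{prop}

The size of $K$ is unrestricted, so (iii) covers close and distant populations
together. Its quadratic form involves neither the $\bmu_i$ nor the $\Sigma_i$.

\section{Misclassification Rate Results}\label{sec:rate}

\subsection{The rate of the generalized QDA}

The quadratic form in Proposition \ref{red}(iii) turns out to be asymptotically
normal with variance $p\sigma^2$, where
\[
\sigma^2=\frac{2c_1}{1-c_1}+\frac{2c_2}{1-c_2}.
\]
This gives both error probabilities in terms of the standard normal distribution
function $\Phi$.

\begin{lem}\label{err}
Under Conditions \ref{cond1} and \ref{cond2},
\[
\pr^G_{2|1}=1-\Phi\Big(\frac K{\sigma\sqrt p}\Big)+o_p(1),\qquad
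\pr^G_{1|2}=1-\Phi\Big(\frac{\widetilde K}{\sigma\sqrt p}\Big)+o_p(1).
\]
\end{lem}

The theorem of Yang and Cheng is stated in terms of $T=\lim K/\sqrt p$ and
$\widetilde T=\lim\widetilde K/\sqrt p$. As in their paper, these limits are
understood to exist in $[0,\infty]$.

\begin{thm}[{\cite[Theorem 3.1]{YC}}]\label{main}
Under Conditions \ref{cond1}--\ref{cond3},
\[
R^G\ip1-\frac12\bigg[\Phi\Big(\frac T\psi\Big)
+\Phi\Big(\frac{\widetilde T}{\widetilde\psi}\Big)\bigg],
\]
where $\psi,\widetilde\psi>0$ are defined by
\begin{align*}
\psi^2&=(m_4-3)(1-2M_1+M_2)+2\Big(\frac1{1-c_1}-2M_1+M_5+\frac{c_2}{1-c_2}M_1^2\Big),\\
\widetilde\psi^2&=(m_4-3)(1-2M_3+M_4)+2\Big(\frac1{1-c_2}-2M_3+M_6+\frac{c_1}{1-c_1}M_3^2\Big).
\end{align*}
\end{thm}

\begin{rmk}
The proof shows that $T/\psi=T/\sigma$ and
$\widetilde T/\widetilde\psi=\widetilde T/\sigma$ in every case. The limit thus
depends only on $T$, $\widetilde T$, $c_1$ and $c_2$. By bounded convergence, the
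unconditional rate $\E R^G$ has the same limit.
\end{rmk}

\subsection{A consequence for the optimal QDA}

Proposition \ref{red}(ii) and Chebyshev's inequality give $\pr^O_{2|1}\le C/K$,
and likewise $\pr^O_{1|2}\le C/\widetilde K$. Suppose that
$0<T,\widetilde T<\infty$, as in the ``hard'' case of \cite{YC}. Then $R^O\to0$,
while the limit of $R^G$ lies in $(0,\frac12)$. This confirms the positive gap
between the two rules found there. It also shows that the limit of $R^O$ in this
case is zero, rather than the positive constant of \cite[Corollary 3.2(iii)]{YC}.

\begin{appendices}
\section{Proof of the main results}\label{profs}

\subsection{Preliminary knowledge}

Let $Y_1,\dots,Y_m$ be martingale differences for a filtration $(\F_k)$, with
finite fourth moments. Burkholder's inequality \cite{Bu}, followed by the triangle
inequality, gives
\begin{equation}\label{burk}
\Big\|\sum_kY_k\Big\|_4^2\le C\Big\|\sum_kY_k^2\Big\|_2\le C\sum_k\|Y_k\|_4^2 .
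\end{equation}
If $\sum_k\E Y_k^2=1$, the Heyde--Brown inequality \cite{HB,Ha} states that
\begin{equation}\label{HB}
\sup_t\Big|\pr\Big(\sum_kY_k\le t\Big)-\Phi(t)\Big|^5
\le C\sum_k\E Y_k^4+C\,\E\Big(\sum_k\E(Y_k^2|\F_{k-1})-1\Big)^2 .
\end{equation}
The constants in \eqref{burk} and \eqref{HB} are absolute. In the next two lemmas,
$\bxi=(\xi_i)$ has independent components with mean $0$, variance $1$ and fourth
moment at most $m_4$. All other vectors and matrices in them are nonrandom.

\begin{lem}\label{mom}
For any vector $\bv$ and square matrix $M$,
\begin{equation}\label{moms}
\|\bv^T\bxi\|_4\le C\|\bv\|,\quad
\Big\|\sum_{i\ne j}M_{ij}\xi_i\xi_j\Big\|_4\le C\|M\|_F,\quad
\|\bxi^TM\bxi-\tr M\|_2\le C\|M\|_F .
\end{equation}
If $P$ is an orthogonal projection of rank $t\ge1$, then
$\pr(\bxi^TP\bxi<t/2)\le C/t^2$.
\end{lem}

\begin{proof}
For the first two bounds, apply \eqref{burk} to $Y_k=v_k\xi_k$ and then to
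$Y_k=\xi_k\sum_{j<k}(M_{kj}+M_{jk})\xi_j$. The third follows because
$\sum_iM_{ii}\xi_i^2$ has variance at most $m_4\|M\|_F^2$. Finally,
\[
\bxi^TP\bxi\ge Y:=\sum_iP_{ii}\min(\xi_i^2,m_4)+\sum_{i\ne j}P_{ij}\xi_i\xi_j .
\]
Since $\min(x,m_4)\ge x-x^2/(4m_4)$, we have $\E Y\ge3t/4$. By \eqref{burk} and
\eqref{moms}, $\|Y-\E Y\|_4\le C\|P\|_F=C\sqrt t$. Now apply Markov's inequality.
\end{proof}

\begin{lem}\label{clt}
If $L\ne0$ is strictly lower triangular, then
\[
\sup_t\big|\pr(\bxi^TL\bxi\le t\|L\|_F)-\Phi(t)\big|^5\le C\|L\|^2/\|L\|_F^2 .
\]
\end{lem}

\begin{proof}
Take $\|L\|_F=1$ and apply \eqref{HB} to $Y_k=\xi_k(L\bxi)_k$. Each row of $L$ has
norm at most $\|L\|$, so $\sum_k\E Y_k^4\le C\|L\|^2$ by \eqref{moms}. The sum of
the conditional variances is $\bxi^TL^TL\bxi$. It has mean $1$ and variance at
most $C\|L^TL\|_F^2\le C\|L\|^2$.
\end{proof}

For random coefficients independent of $\bxi$, we apply these lemmas
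conditionally. We also use the fact that $Y$ is $O_p(a)$, or $o_p(a)$, as soon as
some conditional expectation of $|Y|$ is.

\subsection{Proof of Proposition \ref{one}}\label{pf1}

Let $\bxi_1,\dots,\bxi_p\in\mathbb R^n$ be the rows of $(\bx_1^0,\dots,\bx_n^0)$,
and let $\bX$ be this matrix with each row centered, so that $(n-1)S^0=\bX\bX^T$.
Put $r=n-p$; the numbers $p$, $n$ and $r$ have the same order. For
$I\subset\{1,\dots,p\}$, define
\[
P_I=\text{the orthogonal projection onto }
\operatorname{span}\{\bone_n,\ \bxi_k:k\notin I\}^\perp ,
\]
where $\bone_n$ is the vector of ones. Then $P_I$ is independent of the rows
indexed by $I$, it increases with $I$, and $\tr P_I\ge r-1+\#I$.

\begin{itemize}
\item {\bf Step 1}. The event $\Omega$.
\end{itemize}
Let $\Omega=\{\bxi_i^TP_{\{i\}}\bxi_i\ge r/2\text{ for all }i\}$. By Lemma
\ref{mom} and a union bound, $\pr(\Omega^c)\le C/p$. On $\Omega$ the vectors
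$\bone_n,\bxi_1,\dots,\bxi_p$ are linearly independent. Hence, on $\Omega$, the
matrix $G=(\bX\bX^T)^{-1}$ exists, $W=rG-\bI_p$, and
\begin{equation}\label{good}
\tr P_I=r-1+\#I,\qquad \bxi_i^TP_I\bxi_i\ge r/2\quad\text{for all }I\text{ and }i\in I.
\end{equation}

\begin{itemize}
\item {\bf Step 2}. Proof of (i).
\end{itemize}
Let $Q_k=P_{\{k,\dots,p\}}$. The vectors $Q_k\bxi_k$ are the Gram--Schmidt
orthogonalization of the rows of $\bX$. Put
\[
d_k=\bxi_k^TQ_k\bxi_k,\qquad \eta_k=\frac{d_k-\tr Q_k}{n-k}.
\]
The $\eta_k$ are martingale differences for $\F_k=\sigma(\bxi_1,\dots,\bxi_k)$,
and $\E\eta_k^2\le C/p$ by \eqref{moms}. So $\sum\eta_k$ and $\sum\eta_k^2$ are
$O_p(1)$. On $\Omega$, \eqref{good} gives $d_k=(n-k)(1+\eta_k)$ and
$1+\eta_k\ge r/(2n)$, whence $|\log(1+\eta_k)-\eta_k|\le C\eta_k^2$. Since
$|\bX\bX^T|=\prod d_k$,
\[
\log|S^0|=\sum_{k=1}^p\log\frac{n-k}{n-1}+O_p(1)
=n\int_0^{p/n}\log(1-x)\,dx+O_p(1)=p\,l(p/n)+O_p(1).
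\]

\begin{itemize}
\item {\bf Step 3}. Proof of (ii).
\end{itemize}
By scaling and polarization we may assume $\bu=\bv$ and $\|\bv\|=1$. We solve
$\bX\ba=\bv$ one equation at a time. Starting from $\ba_0=0$, define
\begin{equation}\label{rec}
g_k=v_k-\bxi_k^T\ba_{k-1},\qquad
\ba_k=\ba_{k-1}+\frac{g_k}{\max(d_k,r/2)}\,Q_k\bxi_k,\qquad q_k=\|\ba_k\|^2 .
\end{equation}
The vector $\ba_{k-1}$ is $\F_{k-1}$-measurable, so the variables
\[
\Delta_k=g_k^2-v_k^2-q_{k-1}=-2v_k\bxi_k^T\ba_{k-1}+(\bxi_k^T\ba_{k-1})^2-q_{k-1}
\]
are martingale differences, and $\|\bxi_k^T\ba_{k-1}\|_4^2\le C\|q_{k-1}\|_2$ by
\eqref{moms}. The increments of $\ba_k$ are orthogonal, so
$q_k\le q_{k-1}+2g_k^2/r$. Therefore
$\|q_k\|_2\le(1+C/p)\|q_{k-1}\|_2+Cv_k^2/p$, and iteration gives
$\|q_k\|_2\le C/p$ for all $k\le p$. It follows that
\begin{equation}\label{gD}
\|g_k^2\|_2\le C(v_k^2+1/p),\qquad \E\Delta_k^2\le C(v_k^2+1/p)/p .
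\end{equation}

On $\Omega$ the maximum in \eqref{rec} equals $d_k$. Thus $\bxi_k^T\ba_k=v_k$, and
the later increments are orthogonal to $\bxi_k$. Also $\ba_p$ lies in the row
space of $\bX$, which is orthogonal to $\bone_n$. Hence $\bX\ba_p=\bv$,
$\ba_p=\bX^TG\bv$ and $q_p=\bv^TG\bv$. Moreover $q_k-q_{k-1}=g_k^2/d_k$ on
$\Omega$, which can be rewritten as
\[
(n-k)q_k-(n-k+1)q_{k-1}-v_k^2=\Delta_k-\frac{g_k^2\eta_k}{1+\eta_k}.
\]
The left sides add up to $rq_p-1=\bv^TW\bv$. Since $W=0$ off $\Omega$, \eqref{gD}
yields
\[
\E|\bv^TW\bv|\le\Big(\sum_k\E\Delta_k^2\Big)^{1/2}
+C\sum_k\|g_k^2\|_2\|\eta_k\|_2\le Cp^{-1/2}.
\]

\begin{itemize}
\item {\bf Step 4}. The decomposition in (iii).
\end{itemize}
For $i,j\in I$ with $\#I\le4$, define
\[
b^I_{ij}=\frac1r\big(\bxi_i^TP_I\bxi_j-1_{\{i=j\}}\tr P_I\big),\qquad
b_{ij}=b_{ij}^{\{i,j\}} .
\]
Both $P_I$ and $P_I-P_{\{i,j\}}$ are projections independent of
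$(\bxi_i,\bxi_j)$, and the latter has rank at most $3$. For $i\ne j$, a bilinear
form in $\bxi_i,\bxi_j$ is an off-diagonal quadratic form in their concatenation.
So \eqref{moms} gives
\begin{equation}\label{b}
\|b^I_{ij}\|_s\le Cp^{-1/2},\qquad \|b^I_{ij}-b_{ij}\|_s\le Cp^{-1},
\end{equation}
with $s=4$ if $i\ne j$ and $s=2$ if $i=j$. Set $L_{ij}=-b_{ij}1_{\{i>j\}}$ and
$N=W-L-L^T$.

On $\Omega$, the Schur complement formula says that the $I\times I$ block of $G$
is the inverse of $(\bxi_i^TP_I\bxi_j)_{i,j\in I}$. For blocks of size one and two
this reads $G_{ii}=1/(\bxi_i^TP_{\{i\}}\bxi_i)$ and
$G_{ij}=-G_{ii}\,(\bxi_i^TP_{\{i,j\}}\bxi_j)/(\bxi_j^TP_{\{i,j\}}\bxi_j)$. Hence,
on $\Omega$ and for $i\ne j$,
\[
N_{ii}=-\frac{b_{ii}}{1+b_{ii}},\qquad N_{ij}=(1-\theta_{ij})b_{ij},\qquad
\theta_{ij}=\frac1{(1+b_{ii})\big(1+r^{-1}+b_{jj}^{\{i,j\}}\big)} .
\]
Each factor in these denominators is at least $1/2$, by \eqref{good}. So on $\Omega$,
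\[
|N_{ii}|\le2|b_{ii}|,\qquad |N_{ii}+b_{ii}|\le2b_{ii}^2,\qquad
|1-\theta_{ij}|\le4\min\big\{1,\ |b_{ii}|+|b_{jj}^{\{i,j\}}|+r^{-1}\big\}.
\]
The last bound and \eqref{b} give
$\E[(1-\theta_{ij})^41_\Omega]\le16\,\E[(1-\theta_{ij})^21_\Omega]\le C/p$. By the
Cauchy--Schwarz inequality, $\E[N_{ij}^21_\Omega]\le Cp^{-3/2}$. Summing over the
entries, we obtain
\begin{equation}\label{N}
\|N\|_F=O_p(p^{1/4}),\qquad \tr N=-\sum_ib_{ii}+O_p(1).
\end{equation}

\begin{itemize}
\item {\bf Step 5}. Four rows at a time.
\end{itemize}
Let $I=\{i,j,k,\ell\}$ consist of four distinct indices, and let $t=\tr P_I$.
Given $P_I$, the four rows are independent, with mean zero and identity
covariance. Since $P_I^2=P_I$, the products
\[
b^I_{ii}b^I_{jj},\qquad (b^I_{ij})^2,\qquad (b^I_{ij}b^I_{k\ell})^2,\qquad
b^I_{ij}b^I_{jk}b^I_{k\ell}b^I_{\ell i}
\]
have conditional means $0$, $t/r^2$, $t^2/r^4$ and $t/r^4$. We have $t=r+3$ on
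$\Omega$, $t\le n$ always, and $\pr(\Omega^c)\le C/p$. Thus $\E t=r+O(1)$ and
$\E t^2=r^2+O(p)$. Now remove the superscripts $I$ one factor at a time, using
\eqref{b} and H\"older's inequality. Uniformly in the indices,
\begin{align*}
\E b_{ii}b_{jj}&=O(p^{-3/2}),& \E b_{ij}^2&=r^{-1}+O(p^{-3/2}),\\
\E b_{ij}^2b_{k\ell}^2&=r^{-2}+O(p^{-5/2}),&
\E b_{ij}b_{jk}b_{k\ell}b_{\ell i}&=O(p^{-5/2}).
\end{align*}
The first estimate and \eqref{b} give $\E(\sum_ib_{ii})^2=O(p^{1/2})$, so
$\tr N=O_p(p^{1/4})$ by \eqref{N}. The second gives
$\E(2\|L\|_F^2)=p^2/r+O(p^{1/2})$. The last two give
\begin{gather*}
\E(2\|L\|_F^2)^2=\sum_{i\ne j,\ k\ne\ell}\E b_{ij}^2b_{k\ell}^2=\frac{p^4}{r^2}+O(p^{3/2}),\\
\E\|L\|^4\le\E\tr(LL^T)^2=\sum_{i,j,k,\ell}\E L_{ij}L_{kj}L_{k\ell}L_{i\ell}=O(p^{3/2}).
\end{gather*}
Here each sum has $O(p^3)$ terms with a repeated index. Only off-diagonal $b$'s
occur in them, so each such term is $O(p^{-2})$ by \eqref{b}. We conclude that
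$2\|L\|_F^2=p^2/r+O_p(p^{3/4})$ and $\|L\|=O_p(p^{3/8})$. As $p/r\to c/(1-c)$,
this proves (iii). \qed

\subsection{Proof of Proposition \ref{red}}

(i) The eigenvalues $\lambda_i$ of $\Gamma^T\Gamma$ are those of
$\Sigma_1\Sigma_2^{-1}$. They lie in $[\kappa^{-2},\kappa^2]$, where
$(\lambda-1)^2\le C(\lambda-1-\log\lambda)$. Since
$K=\sum_i(\lambda_i-1-\log\lambda_i)+\|\bdelta\|^2$, the first and third terms in
(i) are at most $CK$. The matrix
$\Gamma\Gamma^T-\bI_p=\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}$ also has
eigenvalues $\lambda_i-1$, so $\|\Sigma_1-\Sigma_2\|_F^2\le CK$. For
$H=\Sigma_1^{1/2}-\Sigma_2^{1/2}$ we have
$\Sigma_1-\Sigma_2=\Sigma_1^{1/2}H+H\Sigma_2^{1/2}$, which gives the standard bound
\[
2\kappa^{-1/2}\|H\|_F^2\le\tr H(\Sigma_1-\Sigma_2)\le\|H\|_F\|\Sigma_1-\Sigma_2\|_F .
\]
As $\Gamma-\bI_p=\Sigma_2^{-1/2}H$, the second term is at most $CK$ as well.

\medskip\noindent
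(ii) Put $\bw=\Sigma_2^{-1/2}(\bz-\bmu_2)=\Gamma\bz^0+\bdelta$. Then
\begin{align*}
\T^O&=\|\bz^0\|^2-\|\bw\|^2+\log|\Sigma_1\Sigma_2^{-1}|\\
&=-K+\big[(\bz^0)^T(\bI_p-\Gamma^T\Gamma)\bz^0-\tr(\bI_p-\Gamma^T\Gamma)\big]
-2\bdelta^T\Gamma\bz^0 ,
\end{align*}
and the claim follows from \eqref{moms} and (i).

\medskip\noindent
(iii) Write $\approx$ for equality up to $o_p(\sqrt p+K)$. Since
$2p^{1/4}\sqrt K\le\sqrt p+K$, any term of the form $o_p(p^{1/4})\sqrt K$ is
$\approx0$. Let $\bh=\bw-\bz^0=(\Gamma-\bI_p)\bz^0+\bdelta$. By (i),
$\E\|\bh\|^2\le CK$. Proposition \ref{one}(ii), applied conditionally on $\bz^0$,
gives
\begin{equation}\label{swap}
\bw^TW_2\bw-(\bz^0)^TW_2\bz^0=2\bh^TW_2\bz^0+\bh^TW_2\bh
=O_p\big(\sqrt K+K/\sqrt p\big)\approx0 .
\end{equation}
For the positive definite matrix $A=\bI_p+W_2$, it also gives $\bh^TA\bh=O_p(K)$
and $\bw^TA\bw=O_p(p+K)$.

Next we remove the sample mean $\bar\by^0$ of the $\by_i^0$. On $\Omega_2$,
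\[
(1-p/n_2)D_2(\bz)=(1-1/n_2)(\bw-\bar\by^0)^TA(\bw-\bar\by^0).
\]
We have $\E\|\bar\by^0\|^2=p/n_2\le1$, and $\|A\|=o_p(\sqrt p)$ by Proposition
\ref{one}(iii). So $(\bar\by^0)^TA\bar\by^0=o_p(\sqrt p)$. The same bound holds
for $(\bar\by^0)^TA\bz^0$, whose second moment given the training samples is
$\|A\bar\by^0\|^2$. By the Cauchy--Schwarz inequality,
\[
|(\bar\by^0)^TA\bh|\le\big[(\bar\by^0)^TA\bar\by^0\big]^{1/2}(\bh^TA\bh)^{1/2}
=o_p(p^{1/4})\sqrt K .
\]
Finally $\bw^TA\bw/n_2\approx0$. Together with \eqref{swap}, these bounds show that
\[
(1-p/n_2)D_2(\bz)\approx\bw^TA\bw\approx\|\bw\|^2+(\bz^0)^TW_2\bz^0 .
\]
The same argument for the first sample, with $\bh=0$, shows that
$(1-p/n_1)D_1(\bz)\approx\|\bz^0\|^2+(\bz^0)^TW_1\bz^0$. By Proposition
\ref{one}(i), $\log|S_i|-p\,l(p/n_i)\approx\log|\Sigma_i|$. Substituting in
\eqref{rule}, we get
\[
\T^G\approx(\bz^0)^T(W_1-W_2)\bz^0+\T^O ,
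\]
and $\T^O\approx-K$ by (ii). \qed

\subsection{Proof of Lemma \ref{err}}

By symmetry it suffices to treat $\pr^G_{2|1}$. The matrices $W_1$ and $W_2$ are
independent. With $\be_j$ the coordinate vectors, Proposition \ref{one} gives
\[
\E\big(|\tr W_1W_2|\,\big|\,W_2\big)\le Cp^{-1/2}\sum_j\|W_2\be_j\|
\le C\|W_2\|_F=O_p(\sqrt p).
\]
It also gives $\|W_i\|_F^2/p\ip c_i/(1-c_i)$. Hence
$\|W_1-W_2\|_F^2/p\ip\sigma^2/2$. Put $L=L_1-L_2$ and $N=N_1-N_2$, so that
$W_1-W_2=L+L^T+N$. By Proposition \ref{one}(iii) and \eqref{moms},
\[
\frac4p\|L\|_F^2\ip\sigma^2,\qquad \|L\|=o_p(\sqrt p),\qquad
(\bz^0)^TN\bz^0=o_p(\sqrt p).
\]
Let $Z=2(\bz^0)^TL\bz^0/\sqrt p$, and write $\pr_*$ for probability given the
training samples. Lemma \ref{clt} yields
\[
\sup_t|\pr_*(Z\le t)-\Phi(t/\sigma)|\ip0 .
\]
With $\tau=K/\sqrt p\ge0$, Proposition \ref{red}(iii) becomes
\[
\T^G/\sqrt p=Z-\tau+(1+\tau)\rho,\qquad \rho=o_p(1).
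\]
Fix $\epsilon\in(0,\frac12)$. The event that $|\rho|>\epsilon$ or
$\Omega_1\cap\Omega_2$ fails has vanishing probability, so its
$\pr_*$-probability is $o_p(1)$. Outside this event, $\bz$ is misclassified if
$Z>\tau+\epsilon(1+\tau)$ and is classified correctly if
$Z<\tau-\epsilon(1+\tau)$. Up to $o_p(1)$, therefore, $\pr^G_{2|1}$ lies between
the two numbers
\[
1-\Phi\Big(\frac{\tau\pm\epsilon(1+\tau)}\sigma\Big).
\]
By the mean value theorem and the decay of $\Phi'$, both are within $C\epsilon$ of
$1-\Phi(\tau/\sigma)$, uniformly in $\tau\ge0$. Since $\epsilon$ is arbitrary, the
lemma follows. \qed

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{err} and symmetry, we need only check that $\psi>0$ and
$T/\psi=T/\sigma$. We can write
\[
\psi^2=(m_4-1)(1-2M_1+M_2)+2(M_5-M_2)+\frac{2c_1}{1-c_1}+\frac{2c_2}{1-c_2}M_1^2 .
\]
Here $m_4\ge1$, $1-2M_1+M_2=\lim\frac1p\sum_i(V_{ii}-1)^2\ge0$ and $M_5\ge M_2$.
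So $0<\psi<\infty$, which settles the case $T=\infty$.

If $T<\infty$, then $K=O(\sqrt p)$. As $V=\Gamma^T\Gamma$, Proposition
\ref{red}(i) gives $\frac1p\|V-\bI_p\|_F^2\to0$. Hence $M_1=M_2=M_5=1$ and
$\psi=\sigma$. \qed

\end{appendices}

\begin{thebibliography}{99}\small

\bibitem{BS} Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics
of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32 (2004),
553--605.

\bibitem{BY} Z. D. Bai and J. Yao. Central limit theorems for eigenvalues in a
spiked population model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44
(2008), 447--474.

\bibitem{BPZ} Z. Bao, G. Pan and W. Zhou. The logarithmic law of random
determinant. \emph{Bernoulli} 21 (2015), 1600--1628.

\bibitem{BGK} R. J. Bhansali, L. Giraitis and P. S. Kokoszka. Convergence of
quadratic forms with nonvanishing diagonal. \emph{Statist. Probab. Lett.} 77
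(2007), 726--734.

\bibitem{Bu} D. L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.}
37 (1966), 1494--1504.

\bibitem{dJ} P. de Jong. A central limit theorem for generalized quadratic forms.
\emph{Probab. Theory Related Fields} 75 (1987), 261--277.

\bibitem{DD} N. D\"ornemann and H. Dette. Fluctuations of the diagonal entries of
a large sample precision matrix. arXiv:2211.00474 (2022).

\bibitem{EKCAA} K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri and
M.-S. Alouini. A large dimensional study of regularized discriminant analysis
classifiers. arXiv:1711.00382 (2017).

\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin. The local
semicircle law for a general class of random matrices. \emph{Electron. J. Probab.}
18 (2013), no.~59.

\bibitem{Gr} T. N. E. Greville. Some applications of the pseudoinverse of a
matrix. \emph{SIAM Rev.} 2 (1960), 15--22.

\bibitem{Ha} E. Haeusler. On the rate of convergence in the central limit theorem
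for martingales with discrete and continuous time. \emph{Ann. Probab.} 16 (1988),
275--299.

\bibitem{HB} C. C. Heyde and B. M. Brown. On the departure from normality of a
certain class of martingales. \emph{Ann. Math. Statist.} 41 (1970), 2161--2165.

\bibitem{Pan} G. Pan. Comparison between two types of large sample covariance
matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50 (2014), 655--677.

\bibitem{SD} T. Stark and N. D\"ornemann. Quantitative resolvent calculus for
sample covariance matrices. arXiv:2610.33087 (2026).

\bibitem{WJ} C. Wang and B. Jiang. On the dimension effect of regularized linear
discriminant analysis. \emph{Electron. J. Stat.} 12 (2018), 2709--2742.

\bibitem{YC} Q. Yang and G. Cheng. Quadratic discriminant analysis under moderate
dimension. arXiv:1808.10065 (2018).

\end{thebibliography}

\end{document}
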